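\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\rhoapp}{\varrho_{\rm app}}
\newcommand{\rhohat}{\widehat{\varrho}}
\newcommand{\at}{\widetilde{\alpha}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Quantitative Comparison of Delayed Acceptance\\ Slice Sampling and Metropolis--Hastings Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

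\begin{abstract}
Delayed acceptance slice sampling screens candidate states with a cheap approximation of the target density. Bitterlich, Rudolf and Sprungk proved that its ideal version is at least as efficient as delayed acceptance Metropolis--Hastings if the proposal is positive and reversible with respect to the reference measure. We prove quantitative comparisons that hold against every reversible Markov chain. For arbitrary targets we bound asymptotic variances with a sharp constant, which for Metropolis--Hastings is given by the rejection probabilities of the two stages. For log-concave targets satisfying a relative smoothness condition we improve the ordering of Dirichlet forms by a factor of optimal order $\bar a\log^2(1/\bar a)$, where $\bar a$ is the largest acceptance probability, and we extend it to algorithms without delay. In this class we also determine the spectral gap of the slice sampler up to constants, and we obtain dimension-free comparisons for its implementable hit-and-run version.
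\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a probability measure on a Borel set $G\subseteq\R^d$ given by
\begin{equation}\label{eq:target}
\pi(\dd x)=\frac1Z\,\varrho(x)\,\pi_0(\dd x),\qquad \varrho=\rhoapp\cdot\rhohat .
\end{equation}
Here $\pi_0$ is a $\sigma$-finite reference measure, $Z$ is an unknown normalizing constant, and $\rhoapp$ is a cheap approximation of the expensive density $\varrho$. Delayed acceptance Metropolis--Hastings (DA-MH) \cite{CF,BGLR} tests a proposal against $\rhoapp$ first and evaluates $\varrho$ only if that test is passed.

Bitterlich, Rudolf and Sprungk \cite{BRS} carried this idea over to slice sampling \cite{Neal}. Let $S_{DA}$ be the kernel of their delayed acceptance ideal slice sampler (DA-SS) and $M_{DA}$ that of DA-MH. Their comparison theorem \cite[Theorem~5]{BRS} states that the Dirichlet forms satisfy
\begin{equation}\label{eq:BRS}
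\cE(M_{DA},f)\le \cE(S_{DA},f),\qquad f\in L^2(\pi),
\end{equation}
provided that the proposal kernel is $\pi_0$-reversible and positive on $L^2(\pi_0)$. This extends orderings without delay due to Mira and Tierney \cite{MT} and Rudolf and Ullrich \cite{RU}, see also \cite{PRSW}. The inequality does not say how large the advantage of DA-SS is. It also gives no comparison with algorithms that work with $\varrho$ directly, and no rate of convergence. Quantitative bounds are left open in \cite{BRS}.

For slice sampling without delay, explicit spectral gaps are available under conditions on the volumes of the slices or under rotational invariance \cite{NRS,RS24}, most recently for Gibbsian polar slice sampling \cite{RS26}. They transfer to hybrid samplers if the chains on the slices mix well \cite{LR,PRSW,QJW}. DA-SS is a product slice sampler with two factors. The convergence results for such samplers in \cite{RR,MT} require $\rhohat$ to be bounded, as observed in \cite{BRS}. None of our results needs this.

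\paragraph{Contributions and outline}
We obtain the following results.
\begin{itemize}
\item For every target and every $\pi$-reversible kernel, we bound the asymptotic variance of DA-SS in terms of that of the given kernel (Theorem~\ref{thm:general}). Both hypotheses on the proposal are removed, and the bound is attained.
\item For log-concave targets with relatively smooth $\log\rhoapp$ and $\log\rhohat$, we compare the Dirichlet form of DA-SS with that of every reversible kernel (Theorem~\ref{thm:form}). This replaces the constant $1$ in \eqref{eq:BRS} by one that vanishes with the acceptance probability at the optimal rate. It also covers Metropolis--Hastings without delay.
\item In the same class the inverse spectral gap of DA-SS is $1+\Var_\pi(\log\rhoapp)+\Var_\pi(\log\rhohat)$, up to universal factors and an additive term that depends only on the relative smoothness (Theorem~\ref{thm:gap}).
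\item We extend the comparison to the implementable delayed acceptance hit-and-run slice sampler, whose slices need not be convex (Theorem~\ref{thm:hr}).
\end{itemize}
Section~\ref{sec:prelim} recalls the algorithms. Sections~\ref{sec:ideal} and~\ref{sec:hybrid} treat the ideal and the hit-and-run sampler. Section~\ref{sec:ex} contains an application and examples showing sharpness, and Section~\ref{sec:disc} discusses limitations. The proofs are in Appendix~\ref{app}.

\paragraph{Notation and Setting}
The functions $\rhoapp,\rhohat\colon G\to(0,\infty)$ are measurable, and we put
\[
U=(U_1,U_2):=(-\log\rhoapp,\,-\log\rhohat).
\]
We write $\pi(f)=\int f\,\dd\pi$, $b_+=\max\{b,0\}$, and $\lambda_d$ for Lebesgue measure. Essential suprema refer to $\pi$. The random variables $X\sim\pi$, $E=(E_1,E_2)$ and $L=(L_1,L_2)$ are independent. The $E_i$ are independent with density $\ee^{-t}$ on $(0,\infty)$, and the $L_i$ are independent with density $\ee^{-|t|}/2$ on $\R$. The letter $C$ denotes universal constants, and $0\cdot\infty=\infty$ in upper bounds.

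\section{Delayed Acceptance Samplers}\label{sec:prelim}

\subsection{Efficiency Criteria}
The Dirichlet form and the relaxation time, or inverse spectral gap, of a $\pi$-reversible kernel $P$ are
\[
\cE(P,f)=\frac12\iint (f(x)-f(y))^2\,P(x,\dd y)\,\pi(\dd x),\qquad
\tau(P)=\sup_{\Var_\pi(f)\in(0,\infty)}\frac{\Var_\pi(f)}{\cE(P,f)} .
\]
For the stationary chain $(X_k)$ with kernel $P$, let $V(f,P)=\lim_n n^{-1}\Var(\sum_{k=1}^n f(X_k))\in[0,\infty]$ be the asymptotic variance. If $\pi(f)=0$, then
\begin{equation}\label{eq:var}
N_P(f):=\tfrac12\big(V(f,P)+\Var_\pi(f)\big)=\sup_{h\text{ bounded}}\big\{2\pi(fh)-\cE(P,h)\big\},
\end{equation}
because both sides equal the integral of $(1-\lambda)^{-1}$ against the spectral measure of $f$, cf.\ \cite{KV}. Moreover, $\tau(P)$ is the supremum of $N_P(f)$ over centered $f$ with $\pi(f^2)=1$. In particular, $\cE(P,\cdot)\le c\,\cE(P',\cdot)$ implies $N_{P'}\le c\,N_P$ and $\tau(P')\le c\,\tau(P)$.

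\subsection{Metropolis--Hastings and Ideal Slice Sampling}
Put
\[
\alpha_i(x,y)=\exp\big(-(U_i(y)-U_i(x))_+\big),\qquad \at=\alpha_1\alpha_2 .
\]
Throughout, $Q$ is a $\pi_0$-reversible transition kernel, not necessarily positive. The kernel $M_{DA}$ proposes $y\sim Q(x,\cdot)$ and accepts in two stages, with probabilities $\alpha_1(x,y)$ and $\alpha_2(x,y)$.

DA-SS draws independent uniform heights below $\rhoapp(x)$ and $\rhohat(x)$. Their negative logarithms have the law of $U(x)+E$. Given the value $t\in\R^2$ of this vector, the next state is drawn from the normalized restriction of $\pi_0$ to
\[
B_t=\{y\in G: U_1(y)<t_1,\ U_2(y)<t_2\}.
\]
With $T=U(X)+E$, the pair $(X,T)$ has law $Z^{-1}\mathbf 1_{B_t}(x)\,\ee^{-t_1-t_2}\,\pi_0(\dd x)\,\dd t$. Hence the next state is a conditionally independent copy of $X$ given $T$. As for any data augmentation scheme \cite{LWK}, the kernel $S_{DA}$ is reversible and positive, and
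\begin{equation}\label{eq:mmse}
\cE(S_{DA},f)=\Ex\Var(f(X)\mid T)=\min_g\Ex\big(f(X)-g(T)\big)^2 .
\end{equation}
The trivial factorization $\rhoapp=\varrho$, $\rhohat=1$ gives the ordinary Metropolis--Hastings kernel $M$ and the ordinary ideal slice sampler $S$.

\section{Comparison Results for Delayed Acceptance Ideal Slice Sampling}\label{sec:ideal}

\subsection{Arbitrary Targets}
For a $\pi$-reversible kernel $P$ define
\[
r_1(x)=\int\frac{1-\alpha_1(x,y)}{\at(x,y)}\,P(x,\dd y),\qquad
r_2(x)=\int\frac{1-\alpha_2(x,y)}{\alpha_2(x,y)}\,P(x,\dd y),
\]
and
\[
\gamma(P)=\inf_{0<p<1}\ \esssup_{x}\Big(\frac{r_1(x)}{p}+\frac{r_2(x)}{1-p}\Big).
\]
For $P=M_{DA}$, the number $r_i(x)$ is the probability that a proposal from $x$ is rejected at stage $i$.

\begin{theorem}\label{thm:general}
Let $P$ be any $\pi$-reversible kernel and $\gamma=\gamma(P)$. Then, for all $f\in L^2(\pi)$,
\[
V(f,S_{DA})\le\gamma\,V(f,P)+(1+\gamma)\Var_\pi(f),\qquad\text{and}\qquad \tau(S_{DA})\le1+\gamma\,\tau(P).
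\]
\end{theorem}

The proof is in Appendix~\ref{app:general}, and Section~\ref{sec:two} gives a family of problems with equality in both bounds. Let $\bar r_1,\bar r_2,\bar r$ be the essential suprema of $r_1,r_2,r_1+r_2$. Taking $p=1/2$, or optimizing $\bar r_1/p+\bar r_2/(1-p)$, gives
\[
\gamma(P)\le\min\big\{2\bar r,\ (\sqrt{\bar r_1}+\sqrt{\bar r_2})^2\big\}.
\]

\begin{remark}[Relation to the known ordering]
For positive $Q$, the factor in front of $V(f,M_{DA})$ provided by \eqref{eq:BRS} is $1$. For general $Q$ one can apply \eqref{eq:BRS} to the lazy proposal, which gives the factor $2$. The factor $\gamma(M_{DA})$ never exceeds $2$. It is at most $(1+\sqrt{\bar r_2})^2$, so positivity hardly matters if the second stage rarely rejects. It is below $1$ if $\bar r<1/2$, and it tends to $0$ with $\bar r$. The price is the additive multiple of $\Var_\pi(f)$, which is negligible for slowly mixing chains. Without delay $r_2=0$, so that for every $\pi_0$-reversible $Q$
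\begin{equation}\label{eq:nodelay}
V(f,S)\le \bar r\,V(f,M)+2\Var_\pi(f),\qquad \tau(S)\le1+\bar r\,\tau(M),\qquad \bar r\le1 .
\end{equation}
\end{remark}

\subsection{Log-Concave Targets}
Theorem~\ref{thm:general} shows a gain when DA-MH rarely rejects. When DA-MH rarely accepts, there need not be any gain, see Section~\ref{sec:two}. The following condition guarantees one.

\begin{assumption}\label{ass}
The set $G$ is open and convex, $\pi$ has a Lebesgue density $\ee^{-\Phi}$ with $\Phi\colon G\to\R$, and for some $\kappa\ge1$ the four functions $\kappa\Phi\pm U_1$ and $\kappa\Phi\pm U_2$ are convex.
\end{assumption}

For smooth functions this reads $-\kappa\nabla^2\Phi\preceq\nabla^2U_i\preceq\kappa\nabla^2\Phi$, a two-sided form of the relative smoothness used in optimization \cite{BBT}. The condition is affine invariant. It makes $\Phi$ convex and $U$ locally Lipschitz, but the slices $B_t$ need not be convex.

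\begin{remark}[Sufficient conditions]\label{rem:suff}
Assumption~\ref{ass} holds if $\nabla^2\Phi\succeq\mu I$ and $\|\nabla^2U_i\|\le\kappa\mu$ for some $\mu>0$. It also holds if $\pi_0$ has a positive log-concave density on $G$ and both $\rhoapp$ and $\varrho^\kappa/\rhoapp$ are log-concave. Indeed, with $U_0=U_1+U_2$, the functions $U_1$ and $\kappa U_0-U_1$ are then convex. So are $U_0$, $\kappa U_0+U_2=U_0+(\kappa U_0-U_1)$ and $\kappa U_0-U_2=(\kappa-1)U_0+U_1$. In particular, log-concave $\pi_0$, $\rhoapp$ and $\rhohat$ give $\kappa=1$.
\end{remark}

For $R\ge1$ we measure the uphill moves of a kernel $P$ by
\[
\theta_R(P)=\esssup_x\int_{G\setminus\{x\}}\at(x,y)^{-1/R}\,P(x,\dd y).
\]
DA-MH satisfies $\theta_1(M_{DA})\le1$. The next theorem allows arbitrarily large $R$.

\begin{theorem}\label{thm:form}
Let Assumption~\ref{ass} hold. For every $\pi$-reversible kernel $P$, every $R\ge\kappa$ and all $f\in L^2(\pi)$,
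\[
\cE(P,f)\le C\,R^2\,\theta_R(P)\,\cE(S_{DA},f).
\]
\end{theorem}

\begin{corollary}\label{cor:form}
Let Assumption~\ref{ass} hold and let $f\in L^2(\pi)$.
\begin{enumerate}
\item If $\bar a:=\esssup_xM_{DA}(x,G\setminus\{x\})>0$, then
\[
\cE(M_{DA},f)\le C\,\bar a\,\big(\kappa+\log(1/\bar a)\big)^2\,\cE(S_{DA},f).
\]
\item If $\delta>0$ and $\int\exp(|U_2(y)-U_2(x)|/\delta)\,Q(x,\dd y)\le2$ for almost all $x$, then
\[
\cE(M,f)\le C\,(\kappa+\delta)^2\,\cE(S_{DA},f).
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:form}. Since $\cE(P^n,f)\le n\,\cE(P,f)$, the first statement shows that \eqref{eq:BRS} remains true with $M_{DA}^n$ in place of $M_{DA}$, as long as $Cn\bar a(\kappa+\log(1/\bar a))^2\le1$. The second compares DA-SS with an algorithm that evaluates $\varrho$ at every proposal. The loss is quadratic in the local error $\delta$ of the approximation, whereas DA-MH can lose an exponential factor. By Section~\ref{sec:orders}, the orders in $\bar a$ and $\delta$ are optimal.

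\subsection{Spectral Gap}

\begin{theorem}\label{thm:gap}
Under Assumption~\ref{ass}, the number $\sigma^2:=\Var_\pi(\log\rhoapp)+\Var_\pi(\log\rhohat)$ is finite and
\[
1+\tfrac12\sigma^2\le\tau(S_{DA})\le C\,(\kappa^2+\sigma^2).
\]
\end{theorem}

As $S_{DA}$ is positive, an initial distribution with density in $L^2(\pi)$ converges to $\pi$ at the rate $(1-1/\tau(S_{DA}))^n$. This quantifies the ergodicity shown in \cite[Theorem~3]{BRS}. Every log-concave probability density $\ee^{-\Phi}$ on $\R^d$ satisfies
\begin{equation}\label{eq:varentropy}
\Var_\pi(\Phi)\le d,
\end{equation}
see \cite{FMW}. Thus $\tau(S_{DA})\le C(\kappa^2+d+\Var_\pi(\log\rhohat))$ if $\pi_0=\lambda_d$.

Theorem~\ref{thm:gap} also yields comparisons in which averages replace the suprema used so far.

\begin{corollary}\label{cor:gap}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $a:=\int M_{DA}(x,G\setminus\{x\})\,\pi(\dd x)>0$, then
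\[
\tau(S_{DA})\le C\big(\kappa^2+\min\{1-a,\ a\log^2(\ee/a)\}\,\tau(M_{DA})\big).
\]
\item We have $\tau(S_{DA})\le C\big(\kappa^2+\Var_\pi(\log\rhohat)+\min\{\tau(S),\tau(M)\}\big)$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:gap}. For bounded $\kappa$, the second statement and the lower bound in Theorem~\ref{thm:gap} identify how accurate the approximation has to be. The delay increases the relaxation time by at most a constant factor if and only if $\Var_\pi(\log\rhohat)$ is at most of order $\tau(S)$.

\section{Comparison Results for Delayed Acceptance Hit-and-Run Slice Sampling}\label{sec:hybrid}

Let $\pi_0$ be Lebesgue measure on $G$. The implementable sampler of \cite[Algorithm~6]{BRS} moves from $x$ as follows, with a step size $w>0$.
\begin{enumerate}
\item Draw $t$ from the law of $U(x)+E$ and a uniform direction $v$ on the unit sphere.
\item On the line $x+\R v$, place an interval of length $w$ uniformly at random around $x$. Move each endpoint outward in steps of length $w$ until it lies outside $\{y\in G:U_1(y)<t_1\}$.
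\item Draw $y$ uniformly from the interval. If $y\in B_t$, return $y$. Otherwise cut the interval at $y$, keep the part containing $x$, and repeat this step.
\end{enumerate}
The density $\varrho$ is evaluated only at candidates with $U_1(y)<t_1$. We denote the kernel by $H_{DA}$.

For a line $\Lambda$ meeting $G$, let $\pi_\Lambda$ be the distribution on $\Lambda\cap G$ with density proportional to $\varrho$. The exact hit-and-run kernel $P_{\rm HR}$ draws from $\pi_\Lambda$ with $\Lambda=x+\R v$. Put $\sigma_*^2=\sup_\Lambda\Var_{\pi_\Lambda}(\log\rhohat)$.

\begin{theorem}\label{thm:hr}
Let Assumption~\ref{ass} hold with $\pi_0=\lambda_d$, and let the superlevel sets of $\rhoapp$ at positive heights be bounded. Then $H_{DA}$ is $\pi$-reversible for every $w>0$, and the following holds for all $f\in L^2(\pi)$.
\begin{enumerate}
\item If $Q$ is a random walk with rotationally invariant increments, which stays put instead of leaving $G$, then
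\[
\cE(M_{DA},f)\le C\kappa^2\,\cE(H_{DA},f).
\]
\item We have $\cE(P_{\rm HR},f)\le C(\kappa^2+\sigma_*^2)\,\cE(H_{DA},f)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hr}. The constants depend neither on $d$ nor on any step size. The first statement includes the optimally tuned Gaussian random walk. Its counterpart without delay, for exact sampling on line sections, is due to Rudolf and Ullrich \cite{RU}. The second statement transfers every spectral gap bound for exact hit-and-run to $H_{DA}$. We do not need the hypothesis of \cite[Theorem~9]{BRS} that the superlevel sets of $\rhohat$ consist of at most two convex pieces.

\section{Examples}\label{sec:ex}

\subsection{Bayesian Logistic Regression}
Let $\varphi$ be a Gaussian prior density and $l_1,\dots,l_m$ the logistic likelihoods of $m$ observations. The subsampling approximation used for hit-and-run in \cite[Section~5.3]{BRS} is
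\[
\pi_0=\lambda_d,\qquad \varrho=\varphi\prod_{j\le m}l_j,\qquad \rhoapp=\varphi\prod_{j\le m_{\rm app}}l_j^{\,m/m_{\rm app}} .
\]
For $\kappa=m/m_{\rm app}$, both $\rhoapp$ and $\varrho^\kappa/\rhoapp=\varphi^{\kappa-1}\prod_{j>m_{\rm app}}l_j^\kappa$ are log-concave, and $\rhoapp\le\varphi$. By Remark~\ref{rem:suff}, all our theorems apply with this $\kappa$, for every data set and in every dimension.

\subsection{Two States}\label{sec:two}
Let $G=\{0,1\}$, $U_1(0)\le U_1(1)$ and $U_2(0)\ge U_2(1)$. Write $p_j=\pi(\{j\})>0$, $A=\at(0,1)$ and $B=\at(1,0)$. Let $P$ be reversible with $q=p_0P(0,\{1\})>0$. Then $\tau(P)=p_0p_1/q$ and $r_2(0)=r_1(1)=0$, so
\[
\gamma(P)=r_1(0)+r_2(1)=\frac{q}{p_0}\Big(\frac1A-1\Big)+\frac{q}{p_1}\Big(\frac1B-1\Big).
\]
The events $\{X=0,B_T=G\}$ and $\{X=1,B_T=G\}$ have probabilities $p_0A$ and $p_1B$. By \eqref{eq:mmse}, $\cE(S_{DA},\mathbf 1_{\{0\}})=p_0p_1AB/(p_0A+p_1B)$, and hence
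\[
\tau(S_{DA})=\frac{p_0}{B}+\frac{p_1}{A}=1+\gamma(P)\,\tau(P).
\]
On two states $V(f,\cdot)=(2\tau(\cdot)-1)\Var_\pi(f)$, so both bounds of Theorem~\ref{thm:general} are equalities.

Now let $\pi_0$ be uniform, let $A=B$, and let $Q$ swap the two states. Then $\cE(M_{DA},f)=2\cE(S_{DA},f)$, although $\bar a=A$ can be arbitrarily small. Thus positivity cannot simply be deleted from \eqref{eq:BRS}, and a small acceptance probability alone does not produce a gain.

\subsection{Optimality of the Orders}\label{sec:orders}
Let $G=(0,2b)$, $\pi_0=\lambda_1$ and $U(x)=(x,-x)$, so that $\kappa=1$. Let $Q$ send $x\ne b$ to whichever of $x\pm b$ lies in $G$. Then $\bar a=\ee^{-b}$ and we may take $\delta=b/\log2$. For $f(x)=x$, the choice $g(t)=t_1-1$ in \eqref{eq:mmse} gives
\[
\cE(S_{DA},f)\le1,\qquad\text{whereas}\qquad \cE(M_{DA},f)=\tfrac12b^2\ee^{-b},\qquad \cE(M,f)=\tfrac12b^2 .
\]
Letting $b\to\infty$ shows that both orders in Corollary~\ref{cor:form} are attained.

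The term $\kappa^2$ in Theorem~\ref{thm:gap} is also needed. Let $G=(0,\infty)$, $\pi_0=\lambda_1$, $\kappa>1$ and
\[
U_1(x)=x+\kappa(x-b)_+,\qquad U_2(x)=-(\kappa-1)(x-b)_+ .
\]
Assumption~\ref{ass} holds, and $\sigma^2\to1$ as $b\to\infty$. For $f=-U_2$, the choice $g(t)=(-t_2)_+$ gives $\cE(S_{DA},f)\le2\,\mathbb P(X>b)$. Given $X>b$, the variable $X-b$ is exponential with rate $2$, so $\Var_\pi(f)\ge\mathbb P(X>b)(\kappa-1)^2/4$. Therefore $\tau(S_{DA})\ge(\kappa-1)^2/8$ for every $b$.

\section{Discussion}\label{sec:disc}
Under Assumption~\ref{ass}, the advantage of DA-SS over DA-MH grows without bound when the acceptance rate tends to zero, and the price of the delay is governed by $\Var_\pi(\log\rhohat)$. Theorem~\ref{thm:general} has a sharp constant, but for positive proposals \eqref{eq:BRS} remains the better bound if $\gamma\ge1$ or if DA-MH mixes very fast. The constants in the other theorems have not been optimized, and our proof of Theorem~\ref{thm:form} gives $C=10^5$. All comparisons count iterations and not density evaluations. We have not treated the elliptical and polar samplers of \cite{BRS}, whose curved search paths do not preserve convexity.

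\appendix
\section{Proofs}\label{app}

All quadratic forms below are continuous on $L^2(\pi)$, so inequalities between them need only be checked for bounded $f$. Conditional expectations of bounded functions are represented by bounded Borel functions on $\R^2$.

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
We may assume $\gamma<\infty$. Fix $c>\gamma$ and $p\in(0,1)$ with $r_1/p+r_2/(1-p)\le c$ almost everywhere. For bounded $h$ put
\[
g(t)=\Ex[h(X)\mid T=t],\qquad \bar h(x)=\Ex\,g(U(x)+E),\qquad D(x)=\Var g(U(x)+E).
\]
Conditioning on $X$ in \eqref{eq:mmse} gives
\begin{equation}\label{eq:split}
\cE(S_{DA},h)=\pi\big((h-\bar h)^2\big)+\pi(D).
\end{equation}
We first show that $\cE(P,\bar h)\le c\,\pi(D)$.

For $x,y\in G$ let $u$ be the componentwise maximum of $U(x)$ and $U(y)$, and let $\Delta(x,y)=\bar h(x)-\Ex\,g(u+E)$. Then $\bar h(x)-\bar h(y)=\Delta(x,y)-\Delta(y,x)$. The event $F=\{U(x)+E\ge u\}$ has probability $\at(x,y)$. By lack of memory, the law of $U(x)+E$ given $F$ is that of $u+E$. The Cauchy--Schwarz inequality yields
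\[
\Delta(x,y)^2=\frac{\operatorname{Cov}\big(g(U(x)+E),\mathbf 1_F\big)^2}{\at(x,y)^2}\le\Big(\frac1{\at(x,y)}-1\Big)D(x)=(\beta_1+\beta_2)(x,y)\,D(x),
\]
where $\beta_1=(1-\alpha_1)/\at$ and $\beta_2=(1-\alpha_2)/\alpha_2$. With $\beta=\beta_1/p+\beta_2/(1-p)$ we claim
\begin{equation}\label{eq:pair}
(\bar h(x)-\bar h(y))^2\le\beta(x,y)D(x)+\beta(y,x)D(y).
\end{equation}
If $u$ equals $U(x)$ or $U(y)$, one of the two terms $\Delta$ vanishes, and \eqref{eq:pair} follows from $\beta\ge\beta_1+\beta_2$. Otherwise we may assume by symmetry that $U_1(x)<U_1(y)$ and $U_2(x)>U_2(y)$. Then $\beta_2(x,y)=\beta_1(y,x)=0$, and \eqref{eq:pair} follows from
\[
(\Delta(x,y)-\Delta(y,x))^2\le\frac{\Delta(x,y)^2}{p}+\frac{\Delta(y,x)^2}{1-p}.
\]
Integrating \eqref{eq:pair} and using reversibility, we obtain $\cE(P,\bar h)\le\pi\big((r_1/p+r_2/(1-p))D\big)\le c\,\pi(D)$.

For centered $f$, this bound and \eqref{eq:split} give
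\begin{align*}
2\pi(fh)-\cE(S_{DA},h)&\le\Big[2\pi\big(f(h-\bar h)\big)-\pi\big((h-\bar h)^2\big)\Big]+c\Big[2\pi(f\bar h/c)-\cE(P,\bar h/c)\Big]\\
&\le\pi(f^2)+c\,N_P(f).
\end{align*}
Taking the supremum over $h$ and letting $c\downarrow\gamma$ yields $N_{S_{DA}}(f)\le\pi(f^2)+\gamma N_P(f)$. Both assertions now follow from \eqref{eq:var}.\qed

\subsection{Auxiliary Results}\label{app:aux}
Assumption~\ref{ass} is in force from now on. The remaining proofs pass through an intermediate form, defined like \eqref{eq:mmse} but with wider, two-sided noise. For $R\ge\kappa$ put
\[
W=U(X)+2RL,\qquad \cL_R(f)=\Ex\Var(f(X)\mid W).
\]
The map $f\mapsto\cL_R(f)^{1/2}$ is a seminorm bounded by the $L^2(\pi)$-norm. We first bound $\cL_R$ from below.

\begin{lemma}\label{lem:lower}
Let $f\in L^2(\pi)$.
\begin{enumerate}
\item For every $\pi$-reversible $P$ we have $\cE(P,f)\le4\,\theta_R(P)\,\cL_R(f)$.
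\item We have $\sigma<\infty$, and $\Var_\pi(f)\le24\,\cL_R(f)$ for $R=2(\sigma^2+2\kappa^2)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be bounded, $g(z)=\Ex[f(X)\mid W=z]$ and $\Gamma(x)=\Ex\big(f(x)-g(U(x)+2RL)\big)^2$. Then $\pi(\Gamma)=\cL_R(f)$. The ratio of the densities of $U(y)+2RL$ and $U(x)+2RL$ is at most $\exp(\|U(x)-U(y)\|_1/(2R))$. Inserting $g(U(y)+2RL)$ between $f(x)$ and $f(y)$ therefore gives
\begin{equation}\label{eq:twopoint}
(f(x)-f(y))^2\le2\,\ee^{\|U(x)-U(y)\|_1/(2R)}\,\Gamma(x)+2\,\Gamma(y).
\end{equation}

1. Since $\ee^{-\|U(x)-U(y)\|_1}=\at(x,y)\at(y,x)$, the exponential in \eqref{eq:twopoint} is at most $\at(x,y)^{-1/R}$ on the set $F=\{(x,y):x\ne y,\ \at(x,y)\le\at(y,x)\}$. By reversibility,
\[
\cE(P,f)\le\iint_F(f(x)-f(y))^2P(x,\dd y)\pi(\dd x)\le2\theta_R(P)\pi(\Gamma)+2\int\Gamma(y)P(y,G\setminus\{y\})\,\pi(\dd y).
\]
It remains to note that $P(y,G\setminus\{y\})\le\theta_R(P)$ almost everywhere.

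2. The function $(x,z)\mapsto\Phi(x)+|z-U_i(x)|/\kappa$ is a maximum of two convex functions. By Pr\'ekopa's theorem that marginals of log-concave densities are log-concave \cite{Pre}, the variable $Y_i=U_i(X)+\kappa L_i$ has a log-concave density. So it has all moments, and $\sigma<\infty$. Its mean is $m_i=\pi(U_i)$, and its variance is at most $s^2:=\sigma^2+2\kappa^2$. A log-concave variable with these properties satisfies $\mathbb P(|Y_i-m_i|>rs)\le\ee^{1-r}$ for $r\ge1$, see \cite[Section~5]{LV}. Together with Jensen's inequality this gives
\[
\pi\big(\ee^{|U_i-m_i|/(2s)}\big)\le\Ex\,\ee^{|Y_i-m_i|/(2s)}\le2\sqrt\ee .
\]
Put $m=(m_1,m_2)$. As $R=2s$, the Cauchy--Schwarz inequality gives $\pi(\ee^{\|U-m\|_1/(2R)})\le2\sqrt\ee$. By Markov's inequality, the set $A=\{\|U-m\|_1\le2s\}$ has $\pi(A)\ge1/2$. For $x\in A$, integration of \eqref{eq:twopoint} over $y$ yields
\[
\Var_\pi(f)\le\int(f(x)-f(y))^2\pi(\dd y)\le4\ee\,\Gamma(x)+2\pi(\Gamma).
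\]
Averaging over $x\in A$ gives $\Var_\pi(f)\le(8\ee+2)\pi(\Gamma)\le24\,\cL_R(f)$.
\end{proof}

To bound $\cL_R$ from above we study the law $\pi_z$ of $X$ given $W=z$, together with a weight $\omega_z$:
\[
\pi_z(\dd x)\propto\exp\Big(-\Phi(x)-\frac{\|U(x)-z\|_1}{2R}\Big)\dd x,\qquad \omega_z(x)=4\|U(x)-z\|_1+8R .
\]
The variable $\omega_W(X)=8R(1+\|L\|_1)$ is independent of $X$ and has second moment $704R^2$. Hence, for every measurable $\eta$,
\begin{equation}\label{eq:average}
\Ex\,\pi_W(\omega_W^2\,\eta^2)=704\,R^2\,\pi(\eta^2).
\end{equation}
The key estimate is one-dimensional. The idea is that a steep $U_i$ would cross the value $z_i$ nearby, and the resulting kink would confine $\pi_z$ to a short scale.

\begin{lemma}\label{lem:needle}
Let $I$ be an open interval and $z\in\R^2$. Let $\Psi_0,u_1,u_2\colon I\to\R$ be such that the functions $R\Psi_0\pm u_i$ are convex. Put $\Psi=\Psi_0+\|u-z\|_1/(2R)$, and suppose that $p=\ee^{-\Psi}$ is the density of a probability measure $\mu$ on $I$. Define
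\[
\ell(x)=\min\{\mu(-\infty,x),\,\mu(x,\infty)\}/p(x).
\]
Then $\ell\,\|u'\|_1\le4\|u-z\|_1+8R$ almost everywhere on $I$. Moreover, if $x_0$ is the median of $\mu$ and $\psi$ is locally Lipschitz, then
\begin{equation}\label{eq:hardy}
\int|\psi-\psi(x_0)|\,\dd\mu\le\int\ell\,|\psi'|\,\dd\mu .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:hardy} follows from $\psi(x)-\psi(x_0)=\int_{x_0}^x\psi'$ and Fubini's theorem.

The function $\Theta_i=R\Psi_0+|u_i-z_i|$ is a maximum of two convex functions. Hence $\Psi=(\Theta_1+\Theta_2)/(2R)$ is convex. Fix $x\in I$ at which $\Psi,\Psi_0,u_1,u_2$ are differentiable, which excludes only a null set. Put $h=\ell(x)/4$ and $\delta^2q=q(x+h)+q(x-h)-2q(x)$.

We first show that $x\pm h\in I$ and $\delta^2\Psi\le1$. Extend $p$ by zero. Convexity gives $p(x+r)\le p(x)\ee^{-\Psi'(x)r}$ for all $r\in\R$. Integrating over a half-line shows $\ell(x)|\Psi'(x)|\le1$. Therefore $p\le\ee^{1/4}p(x)$ on $[x-h,x+h]$, and
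\[
\mu(x,x+h)\le\tfrac14\ee^{1/4}p(x)\ell(x)\le\tfrac13\,\mu(x,\infty).
\]
In particular $x+h\in I$. The ratio $\mu(y,\infty)/p(y)=\int_0^\infty p(y+r)/p(y)\,\dd r$ is nonincreasing in $y\in I$, by convexity of $\Psi$. Hence $p(x+h)/p(x)\ge\mu(x+h,\infty)/\mu(x,\infty)\ge2/3$. The same argument applies to $x-h$, so $\delta^2\Psi\le2\log(3/2)\le1$. As both $\Theta_i$ are convex, it follows that $\delta^2\Theta_i\le2R$.

A convex function $q$ that is differentiable at $x$ satisfies $|2hq'(x)-q(x+h)+q(x-h)|\le\delta^2q$. We apply this to $q=R\Psi_0\pm u_i$ and take half the difference. This gives
\begin{align*}
2h|u_i'(x)|&\le|u_i(x+h)-u_i(x-h)|+R\,\delta^2\Psi_0\\
&\le|u_i(x+h)-z_i|+|u_i(x-h)-z_i|+R\,\delta^2\Psi_0\\
&=2|u_i(x)-z_i|+\delta^2\Theta_i\ \le\ 2|u_i(x)-z_i|+2R .
\end{align*}
Multiplying by $2$ and summing over $i$ completes the proof.
\end{proof}

We pass to higher dimensions by the localization method, which has been used for weighted Poincar\'e inequalities in \cite{BL}. We need the following result of Kannan, Lov\'asz and Simonovits \cite[Corollary~2.2]{KLS}. Let $f_1,\dots,f_4\ge0$ be continuous functions on $\R^d$ with compact support. Then
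\begin{equation}\label{eq:four}
\int f_1\int f_2\le\int f_3\int f_4
\end{equation}
holds for Lebesgue measure if it holds for every \emph{needle}. A needle is a measure on a line segment with density $l^{d-1}$, where $l\ge0$ is affine.

\begin{lemma}\label{lem:weighted}
For every $z\in\R^2$ and every bounded $\phi\in C^1(\R^2)$,
\[
\Var_{\pi_z}(\phi(U))\le16\,\pi_z\big(\omega_z^2\,\|\nabla\phi(U)\|_\infty^2\big).
\]
\end{lemma}

\begin{proof}
We may assume that $F=\phi(U)$ has median $0$ under $\pi_z$. For $\varepsilon>0$ put
\[
f_1=(F-\varepsilon)_+^2,\quad f_2=\min\{1,(1-F/\varepsilon)_+\},\quad f_3=2(F-\varepsilon)_+\,\omega_z\,\|\nabla\phi(U)\|_\infty,\quad f_4=1 .
\]
The cutoffs $\chi_n(x)=\big(\min\{1,\ n\operatorname{dist}(x,G^c)-1,\ n-\|x\|_2\}\big)_+$ are continuous and log-concave. They have compact support in $G$ and increase to $\mathbf 1_G$. We verify \eqref{eq:four} on needles for the functions $f_j\,\chi_n\exp(-\Phi-\|U-z\|_1/(2R))$, extended by zero.

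Fix a needle, and let $I$ be the interior of the interval on which $\chi_nl^{d-1}>0$. If $I$ is empty, there is nothing to prove. Otherwise Lemma~\ref{lem:needle} applies to $u=U|_I$ and $\Psi_0=\Phi-\log(\chi_nl^{d-1})+\text{const}$, because $R\ge\kappa$. We have $0\le f_2\le1$, and $f_1$ vanishes where $f_2>0$. Hence
\[
f_1(x)f_2(y)\le(f_1(x)-f_1(y))_+\le(f_1(x)-f_1(x_0))_++(f_1(x_0)-f_1(y))_+ .
\]
Integrating, and using Lemma~\ref{lem:needle} with $|F'|\le\|\nabla\phi(u)\|_\infty\|u'\|_1$, we get
\[
\mu(f_1)\,\mu(f_2)\le\mu(|f_1-f_1(x_0)|)\le\mu(\ell\,|f_1'|)\le\mu(f_3)\,\mu(f_4).
\]
Localization and monotone convergence now give $\pi_z(f_1)\pi_z(f_2)\le\pi_z(f_3)$. Since $\pi_z(f_2)\ge1/2$, the Cauchy--Schwarz inequality yields
\[
\pi_z\big((F-\varepsilon)_+^2\big)\le16\,\pi_z\big(\mathbf 1_{\{F>0\}}\,\omega_z^2\,\|\nabla\phi(U)\|_\infty^2\big).
\]
Let $\varepsilon\downarrow0$ and add the same bound for $-F$.
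\end{proof}

\begin{proposition}\label{prop:upper}
For $R\ge\kappa$ and $f\in L^2(\pi)$ we have $\cL_R(f)\le(153R)^2\,\cE(S_{DA},f)$.
\end{proposition}

\begin{proof}
Let $f$ be bounded and $g(t)=\Ex[f(X)\mid T=t]$. Define $\eta\ge0$ by $\eta(x)^2=\Ex(g(U(x)+E)-f(x))^2$, so that $\pi(\eta^2)=\cE(S_{DA},f)$. Put
\[
\phi(u)=\Ex[E_1E_2\,g(u+E)]=\int_{\R^2}g(t)\,k(t-u)\,\dd t,\qquad k(t)=(t_1)_+(t_2)_+\ee^{-t_1-t_2}.
\]
Since $g$ is bounded and $k\in W^{1,1}(\R^2)$, the function $\phi$ is bounded and continuously differentiable. We have $\partial_1\phi(u)=\Ex[(E_1-1)E_2\,g(u+E)]$, and symmetrically for $\partial_2\phi$. The variable $E_1E_2$ has mean $1$ and second moment $4$. The variable $(E_1-1)E_2$ has mean $0$ and second moment $2$. Subtracting the constant $f(x)$ from $g$ and applying the Cauchy--Schwarz inequality, we find
\[
|\phi(U(x))-f(x)|\le2\eta(x),\qquad\|\nabla\phi(U(x))\|_\infty\le\sqrt2\,\eta(x).
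\]
Lemma~\ref{lem:weighted} and \eqref{eq:average} give $\cL_R(\phi(U))\le32\cdot704\,R^2\pi(\eta^2)\le(151R)^2\pi(\eta^2)$. By the triangle inequality, $\cL_R(f)^{1/2}\le(2+151R)\,\pi(\eta^2)^{1/2}$. The claim follows since $R\ge1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:form} and Corollary~\ref{cor:form}}\label{app:form}
The theorem follows from the first part of Lemma~\ref{lem:lower} and Proposition~\ref{prop:upper}, with $C=4\cdot153^2<10^5$.

For DA-MH we have
\begin{equation}\label{eq:budget}
\int_{G\setminus\{x\}}\at(x,y)^{-1}M_{DA}(x,\dd y)=Q(x,G\setminus\{x\})\le1 .
\end{equation}
H\"older's inequality gives $\theta_R(M_{DA})\le\bar a^{\,1-1/R}$. For $R=\kappa+\log(1/\bar a)$ this is at most $\ee\,\bar a$, which proves the first statement of the corollary.

For the second, let $\alpha(x,y)=\min\{1,\varrho(y)/\varrho(x)\}$ be the acceptance probability of $M$. From $(b_1)_++(b_2)_+\le(b_1+b_2)_++|b_2|$ we get $\at(x,y)^{-1}\le\alpha(x,y)^{-1}\ee^{|U_2(y)-U_2(x)|}$. For $R=\kappa+\delta$ it follows that $\alpha\,\at^{-1/R}\le\ee^{|U_2(y)-U_2(x)|/\delta}$. Hence $\theta_R(M)\le2$.\qed

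\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap}}\label{app:gap}
Finiteness of $\sigma$ and the upper bound follow from the second part of Lemma~\ref{lem:lower} and Proposition~\ref{prop:upper}. For the lower bound, \eqref{eq:mmse} shows $\tau(S_{DA})\ge1$. Let $\sigma_i^2=\Var_\pi(U_i)$. The best affine predictor of $U_i(X)$ from $T_i=U_i(X)+E_i$ has mean squared error $\sigma_i^2/(1+\sigma_i^2)$. Hence \eqref{eq:mmse} gives $\tau(S_{DA})\ge1+\max_i\sigma_i^2$, which proves the theorem.

For the first statement of the corollary, let $\nu$ be the restriction of $\pi(\dd x)M_{DA}(x,\dd y)$ to $\{x\ne y\}$. This measure is symmetric and has mass $a$, and $\nu(1/\at)\le1$ by \eqref{eq:budget}. By symmetry,
\[
\sigma^2\le\tau(M_{DA})\sum_{i=1}^2\int(U_i(y)-U_i(x))_+^2\,\dd\nu\le\tau(M_{DA})\int\log^2(1/\at)\,\dd\nu .
\]
The last integral is at most $1-a$, because $\log^2b\le b-1$ for $b\ge1$. It is also at most $a\log^2(\ee/a)$, by Jensen's inequality for the increasing concave function $b\mapsto\log^2(\ee b)$ on $[1,\infty)$. Now apply Theorem~\ref{thm:gap}.

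The proof of the lower bound, applied to the trivial factorization, gives $\tau(S)\ge1+\Var_\pi(\log\varrho)$. Moreover, $\tau(S)\le1+\tau(M)$ by \eqref{eq:nodelay}. The second statement therefore follows from
\begin{equation}\label{eq:sigma}
\sigma^2\le2\Var_\pi(\log\varrho)+3\Var_\pi(\log\rhohat)
\end{equation}
and Theorem~\ref{thm:gap}.\qed

\subsection{Proof of Theorem~\ref{thm:hr}}\label{app:hr}
In the first three steps we take $d=1$ and prove reversibility together with
\begin{equation}\label{eq:upperH}
\cL_R(f)\le CR^2\,\cE(H_{DA},f),\qquad R\ge\kappa .
\end{equation}

\emph{Step 1: the kernel on a slice.} We follow Neal's argument \cite{Neal}. Fix $t$ and $x\in B_t$. The possible endpoints in the stepping-out procedure form a uniformly shifted copy of $w\mathbb Z$, whose law does not depend on $x$. Remove from $\R$ the grid points outside $\{U_1<t_1\}$. The resulting interval $J_0(x)$ is the component of $x$ in what remains, and it is bounded. After candidates $\xi_1,\dots,\xi_n\notin B_t$ have been rejected, the interval $J_n(x)$ is the component of $x$ in $J_0(x)\setminus\{\xi_1,\dots,\xi_n\}$.

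No point of $B_t$ is ever removed, so $J_n(x)$ contains the component of $x$ in the open set $B_t$. Hence the procedure stops almost surely. Its output has the density
\[
k_t(x,y)=\Ex\sum_{n\ge0}\int_{(\R\setminus B_t)^n}\frac{\mathbf 1_{J_n(x)}(y)}{|J_n(x)|}\prod_{j=1}^n\frac{\mathbf 1_{J_{j-1}(x)}(\xi_j)}{|J_{j-1}(x)|}\,\dd\xi,\qquad y\in B_t,
\]
where the expectation is over the grid. If $y\in J_n(x)$, then $J_j(y)=J_j(x)$ for all $j\le n$. Thus $k_t$ is symmetric, and $k_t(x,\cdot)$ depends on $x$ only through its component in $B_t$. In particular $H_{DA}$ is reversible, and
\begin{equation}\label{eq:formH}
\cE(H_{DA},f)=\frac1{2Z}\int_{\R^2}\ee^{-t_1-t_2}\int_{B_t}\int_{B_t}(f(x)-f(y))^2k_t(x,y)\,\dd y\,\dd x\,\dd t .
\end{equation}

\emph{Step 2: local variances.} Let $f$ be bounded. Let $I\subseteq G$ be a nonempty open interval on which the oscillations of $U_1$ and $U_2$ sum to at most $1$. It is bounded, and we let $c_I$ be the Lebesgue mean of $f$ on $I$. If $t_i>\sup_IU_i$ for $i=1,2$, then $I$ lies in one component of $B_t$. Since $k_t(x,\cdot)$ is then the same probability density for all $x\in I$,
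\[
\int_I\int_{B_t}(f(x)-f(y))^2k_t(x,y)\,\dd y\,\dd x\ge\int_I(f-c_I)^2\,\dd x .
\]
The integral of $\ee^{-t_1-t_2}$ over these $t$ is at least $\varrho(x)/\ee$ for every $x\in I$. So the points $x\in I$ contribute at least $(2\ee)^{-1}\int_I(f-c_I)^2\,\dd\pi$ to \eqref{eq:formH}.

\emph{Step 3: interpolation.} Let $\zeta$ be a primitive of $\|U'\|_1$ on $G$, and put $I_j=\{|\zeta-j/2|<1/2\}$ for $j\in\mathbb Z$. Each nonempty $I_j$ is an interval as in Step~2, and each point of $G$ lies in at most two of them. Put $c_j=c_{I_j}$, with $c_j=0$ if $I_j$ is empty. Then
\[
\eta:=\Big(\sum_j\mathbf 1_{I_j}(f-c_j)^2\Big)^{1/2}\qquad\text{satisfies}\qquad\pi(\eta^2)\le4\ee\,\cE(H_{DA},f).
\]
Let $\phi$ be the piecewise linear function with $\phi(j/2)=c_j$, and let $\psi=\phi\circ\zeta$. This function is bounded and locally Lipschitz. A point with $j/2<\zeta<(j+1)/2$ lies in $I_j\cap I_{j+1}$, so there $|c_{j+1}-c_j|\le\sqrt2\,\eta$. On $\{\zeta=j/2\}\subseteq I_j$ we have $\psi=c_j$, and $\psi'=0$ almost everywhere. Consequently, almost everywhere,
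\[
|\psi-f|\le\eta,\qquad|\psi'|\le2\sqrt2\,\eta\,\|U'\|_1 .
\]
Apply Lemma~\ref{lem:needle} to $\mu=\pi_z$. Inequality \eqref{eq:hardy} for $(\psi-\psi(x_0))^2$ and the Cauchy--Schwarz inequality give
\[
\Var_{\pi_z}(\psi)\le\pi_z\big((\psi-\psi(x_0))^2\big)\le4\,\pi_z(\ell^2\psi'^2)\le32\,\pi_z(\omega_z^2\,\eta^2).
\]
Now \eqref{eq:average} and the triangle inequality yield \eqref{eq:upperH}.

\emph{Step 4: decomposition into lines.} Let $d$ be arbitrary. Let $v$ be uniform on the unit sphere and independent of $X$, and let $\Lambda$ be the oriented line $X+\R v$. By Fubini's theorem, $X$ has law $\pi_\Lambda$ given $\Lambda$. Assumption~\ref{ass} passes to every line with the same $\kappa$.

Given $\Lambda$, the kernel $H_{DA}$ acts as the one-dimensional sampler $H^\Lambda$ of Steps~1 to~3. Hence $H_{DA}$ is reversible. A rotationally invariant increment can be written as $\xi v$, where $\xi$ is a symmetric real variable independent of $v$. So $M_{DA}$ acts, given $\Lambda$, as a one-dimensional DA-MH kernel $M^\Lambda$, and $\theta_\kappa(M^\Lambda)\le1$. Writing $\cE_\Lambda$ for Dirichlet forms with respect to $\pi_\Lambda$, we have
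\[
\cE(H_{DA},f)=\Ex\,\cE_\Lambda(H^\Lambda,f),\quad \cE(M_{DA},f)=\Ex\,\cE_\Lambda(M^\Lambda,f),\quad\cE(P_{\rm HR},f)=\Ex\Var_{\pi_\Lambda}(f).
\]
On each line, Lemma~\ref{lem:lower} and \eqref{eq:upperH} give
\[
\cE_\Lambda(M^\Lambda,f)\le C\kappa^2\,\cE_\Lambda(H^\Lambda,f),\qquad\Var_{\pi_\Lambda}(f)\le C(\kappa^2+\sigma_\Lambda^2)\,\cE_\Lambda(H^\Lambda,f),
\]
where $\sigma_\Lambda^2$ is the quantity $\sigma^2$ computed for $\pi_\Lambda$. By \eqref{eq:sigma} and the one-dimensional case of \eqref{eq:varentropy}, $\sigma_\Lambda^2\le2+3\sigma_*^2$. Taking expectations over $\Lambda$ proves both statements.\qed

\end{document}
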